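# Evaluating a Denoiser from One Noisy Image Is as Hard as Inpainting Its Receptive Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared error (MSE) of a denoiser can be estimated without clean data if several noisy copies of the same image are available. For a single image with unknown noise, the existing metric relies on spatial subsampling and is biased. We determine when this bias can be removed. For every bound on the power spectrum of the clean image, every rectangular receptive field and every image size, we find the minimax error of single-image evaluation up to constants that depend only on the dimension. It equals the cost of interpolating a pixel across the receptive field, and it is attained by a metric that needs one convolution. For band-limited images, the metric can be made exactly unbiased at full resolution, with error of order $n^{-1/2}$ for $n$ pixels. Evaluation then breaks down abruptly when the radius of the receptive field passes an explicit multiple of $\log n$. For general spectra we prove a dichotomy: either every continuous local metric, including SSIM, can be estimated consistently from one image, or not even the MSE can.

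## 1. Introduction

Denoisers are often needed most where clean images cannot be recorded. To evaluate them in this situation, Marcos Morales et al. (2023) introduced the unsupervised mean squared error (uMSE). It is unbiased and consistent for any denoiser, and it needs no noise model beyond independence, zero mean and bounded moments. However, it uses three additional noisy copies of the clean image.

Such copies do not exist when the specimen changes between frames, as in the electron-microscopy application that motivated the uMSE. Its authors therefore also split a single image into four subsampled ones. This evaluates the denoiser at half the resolution, and on their natural images it shifts the peak signal-to-noise ratio (PSNR) by up to about 2 dB. Their first open question is whether the bias can be removed for images that are not smooth enough, ideally by an unbiased single-image estimate. They also ask about perceptual metrics and correlated noise.

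Some assumption on the clean image is unavoidable, since any data could be a clean image with no noise. We assume only a bound on its power spectrum. This covers smooth images, power-law models of natural images, and images formed through a finite aperture.

In this work, we characterize the best possible accuracy of single-image evaluation under any such bound. The optimal procedure compares each denoised pixel to a value interpolated from the surrounding data, giving little or no weight to the pixels that the denoiser has seen. Our main result is that no other procedure does better by more than a constant factor, even if it is nonlinear and has full knowledge of the denoiser.

Our contributions are (1) a single-image metric (Section 3), (2) matching non-asymptotic upper and lower bounds on the error of single-image evaluation (Section 4), (3) exact unbiasedness and a sharp limit on the receptive field for band-limited images (Section 5), and (4) a necessary and sufficient condition for consistent evaluation, which extends to perceptual metrics and locally correlated noise (Section 6). The paper is theoretical and reports no experiments.

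## 2. Background and Related Work

**Risk estimation with a noise model.** Stein's unbiased risk estimate (Stein, 1981) and other covariance penalties (Efron, 2004) work from one image, but require a model of the noise. Noise laws can sometimes be learned. Gassiat et al. (2022) identify additive noise that is independent of the signal, and Shen (2026) studies the estimation of a Gaussian noise level from one sample. Here every pixel may have its own unknown, signal-dependent noise law, as in the analysis of the uMSE.

**Self-supervised losses for unknown noise.** Blind-spot losses (Krull et al., 2019; Batson & Royer, 2019) are unbiased up to an unknown constant, provided that each output ignores the corresponding input pixel. UNSURE (Tachella et al., 2025) and Learning to Recorrupt (Monroy et al., 2026) weaken this constraint, but do not give the MSE of an unconstrained denoiser. Tachella & Davies (2026) survey the area.

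**Closest constructions.** Li et al. (2023) train a network with a small receptive field against targets computed outside a larger blind neighborhood, in flat regions of the image. Our reference uses the same separation of pixels. Our correction term is related to the leave-out variance estimators of Kline et al. (2020), which are unbiased for quadratic forms in heteroscedastic linear models. Goncharova et al. (2020) use the diffraction limit to improve blind-spot denoising. To our knowledge, neither an unbiased single-image estimate for general local denoisers under this noise model nor a matching lower bound was known.

**Interpolation of stationary fields.** Spectral criteria for recovering missing values of a noiseless field go back to Kolmogorov (see Rozanov, 1967). They are now studied under the name *rigidity* (Ghosh & Lebowitz, 2018; Lachièze-Rey, 2024). Our Lemma A.3 is a version of this classical criterion, and the exponential ill-conditioning behind Section 5 is also classical (Slepian, 1978). What is new is that these phenomena determine the limits of denoiser evaluation. Our lower bound starts from convex duality, in the spirit of Donoho (1994), and borrows additive secret sharing from cryptography.

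## 3. An Unsupervised Metric for a Single Image

Images are real arrays on the periodic grid $G=\mathbb Z_N^d$, which has $n=N^d$ pixels. For a clean image $x$, noisy data $y$ and a fixed denoiser $f$, the target is

$$\mathrm{MSE}:=\frac1n\sum_{i\in G}\big(x_i-f(y)_i\big)^2 .$$

The denoiser has *receptive field* $W$ if $f(y)_i$ depends only on the pixels in $i+W$. We take $W=I_1\times\dots\times I_d$, where each $I_k$ is either an interval $\{-R_k,\dots,R_k\}$ with at most $N/2$ points or the whole axis. The second option covers video denoisers that use a few entire frames.

To motivate the metric, suppose that $a_i$ has mean $x_i$ and is computed from pixels outside $i+W$. If the noise is pixel-wise independent, then $a_i$ is independent of both $f(y)_i$ and $y_i$. Hence

$$\mathbb E\big(a_i-f(y)_i\big)^2=\mathbb E\big(x_i-f(y)_i\big)^2+\operatorname{Var}a_i,\qquad \mathbb E\big[a_i(a_i-y_i)\big]=\operatorname{Var}a_i .$$

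Subtracting the second quantity from the first removes the unknown variance.

**Definition 3.1 (Interpolated mean squared error).** Given a filter $w\in\mathbb R^G$, let $a:=w*y$ and

$$\mathrm{iMSE}_w:=\frac1n\sum_{i\in G}\Big[\big(a_i-f(y)_i\big)^2-a_i(a_i-y_i)\Big].$$

The denoiser is run once, on the unaltered image. The definition allows any filter, because exact interpolation may be impossible or may amplify the noise too much.

## 4. Statistical Properties of the Proposed Metric

We write $\hat h(\omega)=\sum_j h_je^{-\mathrm i\omega\cdot j}$, and $\operatorname{av}$ for the average over the $n$ grid frequencies in $(-\pi,\pi]^d$. Thus $\|h\|^2=\operatorname{av}|\hat h|^2$, where $\|\cdot\|$ is the Euclidean norm. The maximum of $|\hat h|$ over the grid is $\|\hat h\|_\infty$, and $\delta$ is the unit impulse.

**Signal and noise model.** A *scene* is a clean image together with a probability law for each noisy pixel. It may be fixed or random. Let $0<\sigma\le1$, and let $s$ be an even function of the frequency with values in $[0,n]$ and $s(0)=n$.

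**Condition 1 (independence):** Given the scene, the entries of $y$ are independent.

**Condition 2 (centered noise):** Given the scene, $y_i$ has mean $x_i$ and variance at most $\sigma^2$.

**Condition 3 (spectrum):** $\|x\|^2\le n$, and $\mathbb E|\hat x(\omega)|^2/n\le s(\omega)$ for all $\omega$.

The value $s(\omega)=n$ imposes no restriction at $\omega$, so the mean brightness is unknown. Let $\mathcal F_W$ be the set of measurable denoisers with receptive field $W$ and outputs in $[-1,1]$. The minimax error of evaluating $f$, and its worst case, are

$$\mathcal E(f):=\inf_\Psi\ \sup\ \mathbb E\,|\Psi(y)-\mathrm{MSE}|,\qquad \mathcal E:=\sup_{f\in\mathcal F_W}\mathcal E(f).$$

The first supremum is over all models that satisfy Conditions 1–3. The estimator $\Psi$ may depend on $f$, $s$ and $\sigma$ in any way.

**Theoretical guarantees.** Define the *inpainting cost*

$$\rho:=\min_w B(w),\qquad B(w):=\big(\operatorname{av}\,s|1-\hat w|^2\big)^{1/2}+\sigma\|w\mathbf 1_W\|+\frac{\sigma}{\sqrt n}\|\hat w\|_\infty .$$

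The first two terms measure the error in predicting a pixel when its receptive field is noisy and the rest of the image is clean. The third charges for amplifying the remaining noise. We have

$$\sigma/\sqrt n\le\rho\le2\sigma. \tag{1}$$

The left inequality holds because $B(w)\ge|1-\hat w(0)|+\sigma|\hat w(0)|/\sqrt n$. The right one follows by taking $w=\delta$.

**Theorem 4.1 (The iMSE attains the inpainting cost, proof in Section A.1).** *If Conditions 1–3 hold, then for every $f\in\mathcal F_W$ and every filter $w$,*

$$\mathbb E\,|\mathrm{iMSE}_w-\mathrm{MSE}|\le12\sqrt d\,B(w).$$

The best filter solves a convex program that involves neither the data nor the particular denoiser. Our main result is the converse.

**Theorem 4.2 (No metric does better, proof in Section A.2).** *There is an absolute constant $c>0$ such that, for all $d$, $N$, $W$, $s$ and $\sigma$,*

$$c\,\rho\le\mathcal E\le12\sqrt d\,\rho .$$

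*Moreover, some infinitely differentiable, 1-Lipschitz denoiser $f\in\mathcal F_W$ satisfies $\mathcal E(f)\ge c_d\,\sigma^3|W|^{-9/2}\rho$, where $c_d>0$ depends only on $d$.*

The proof constructs two models that produce nearly the same data. In each, the output of the denoiser is correlated with both the signal and the noise, and the two correlations nearly cancel. The models differ in the signs of these correlations, so their MSEs differ. The difficulty is to hide the signs from every statistic while keeping the noise exactly pixel-wise independent. We do this by splitting the relevant information into uniformly random shares, one for each pixel in the receptive field. The noise in the construction is sub-Gaussian, so moment assumptions would not remove the obstruction.

## 5. Application to Band-Limited Images

An aperture removes high frequencies from the signal before shot noise arises at the detector. The clean image can therefore have a *spectral gap*: a symmetric set $\Xi$ of frequencies on which $\hat x=0$. For a circular passband, the corners of the frequency square form a gap even if the image is undersampled by a factor smaller than $\sqrt2$.

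Let $\Pi$ be the orthogonal projection onto the frequencies in $\Xi$, and let $\Pi_{WW}$ be its principal submatrix on $W$. If this matrix is invertible, let $h$ be the vector supported on $W$ that solves $\Pi_{WW}h=\delta$, and set

$$w:=\delta-\Pi h. \tag{2}$$

This filter requires no information about the noise.

**Theorem 5.1 (The iMSE is exactly unbiased, proof in Section A.3).** *Suppose that Conditions 1 and 2 hold, $\|x\|^2\le n$ and $\hat x=0$ on $\Xi$. For the filter (2) and every $f\in\mathcal F_W$,*

$$\mathbb E[\mathrm{iMSE}_w-\mathrm{MSE}]=0,\qquad \mathbb E(\mathrm{iMSE}_w-\mathrm{MSE})^2\le\frac{\sigma^2}{n}\big(1+7\sqrt d\,\|\hat w\|_\infty\big)^2 .$$

*If $W$ is fixed and $\Xi$ contains all grid frequencies in a fixed nonempty open set, then the filter exists for all large $N$ and $\|\hat w\|_\infty$ stays bounded.*

The gap may be arbitrarily small and may lie anywhere, so the image need not be smooth. The resulting PSNR estimate is consistent whenever the MSE stays away from zero. The theorem also gives a training loss whose expectation is the supervised loss, for denoisers with no blind spot.

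Wide receptive fields are more costly. For $0<\beta<1$, let $s=n$ on the band $\max_k|\omega_k|\le\beta\pi$ and $s=0$ elsewhere. Let $W=\{-R,\dots,R\}^d$ and

$$\Lambda=\Lambda(\beta):=\frac{1+\sin(\pi\beta/2)}{1-\sin(\pi\beta/2)} .$$

**Theorem 5.2 (The receptive field has a sharp threshold, proof in Section A.4).** *For every $1<\lambda<\Lambda$ there are constants $c,C>0$, depending only on $d$, $\beta$ and $\lambda$, such that*

$$c\,\sigma\min\Big\{1,\frac{\lambda^R}{\sqrt n}\Big\}\le\mathcal E\le C\sigma\min\Big\{1,\frac{(R+1)^2\Lambda^R}{\sqrt n}\Big\}.$$

The critical radius is therefore

$$R^*=\frac{\log n}{2\log\Lambda}.$$

For $R\le(1-\eta)R^*$, with $\eta>0$ fixed, the error decays as a power of $n$. For $R\ge(1+\eta)R^*$ it is of order $\sigma$, which is already achieved by comparing the output to its own noisy input. For $10^{10}$ pixels, $R^*$ is about $6.5$ if $\beta=1/2$ and about $36$ if $\beta=1/10$.

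Smoothness of the denoiser does not restore a polynomial rate. For fixed $\sigma$, Theorem 4.2 with $R=\lceil2R^*\rceil$ gives smooth 1-Lipschitz denoisers whose evaluation error is at least of order $(\log n)^{-9d/2}$.

## 6. Application to General Spectra and Perceptual Metrics

Fix a continuous even function $S$ from the frequency torus to $[0,\infty]$. For each $N$ and $\omega\ne0$, let $s(\omega)$ be the average of $S$ over the cell of side $2\pi/N$ centered at $\omega$, truncated at $n$. We call $S$ *rigid* if

$$\int\frac{|\hat q(\omega)|^2}{S(\omega)}\,d\omega=\infty\quad\text{for every nonzero finitely supported }q:\mathbb Z^d\to\mathbb R .$$

Here $d\omega$ is normalized Lebesgue measure. A *local metric* is a quantity

$$\frac1n\sum_{i\in G}\Phi\big(x_{i+U},\,f(y)_{i+U}\big),$$

where $U$ is a fixed finite patch and $\Phi$ is continuous. Examples are the MSE, the mean absolute error and SSIM (Wang et al., 2004).

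**Theorem 6.1 (All local metrics can be estimated, or not even the MSE, proof in Section A.5).** *Let $\sigma$ be fixed and let $N\to\infty$.*

*(a) If $S$ is rigid, then $\mathcal E\to0$ for every fixed $W$. If in addition all $|x_i|\le1$, then every local metric has a single-image estimator whose mean absolute error tends to zero, uniformly over models and over $f\in\mathcal F_W$. The latter remains true if Condition 1 is weakened to independence between sets of pixels more than a fixed distance $r_0$ apart.*

*(b) If $S$ is not rigid, then there are a fixed $W$ and smooth 1-Lipschitz denoisers $f_N\in\mathcal F_W$ with $\liminf\mathcal E(f_N)>0$.*

A spectrum is rigid if it vanishes on a set of positive measure, or to infinite order at one frequency. It is not rigid if $S\ge s_0>0$, as for the power laws used to model natural images. In that case $\rho\ge\min\{\sigma,\sqrt{s_0}\}$ for every image size and every $W$ (take $p=q$ to be a multiple of $\delta$ in Lemma A.2). For such spectra, no replacement for spatial subsampling can be consistent under Conditions 1–3 alone.

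## 7. Conclusion and Open Questions

Under unknown pixel-wise independent noise, the accuracy of single-image evaluation is the inpainting cost of the receptive field. Smoothness lowers this cost. At a fixed resolution, rigidity of the spectrum decides whether it can be driven to zero for all local denoisers. Our analysis assumes periodic boundaries and a known spectral bound, and the constant in the lower bound is small. Several questions remain:

- How much easier is evaluation if the noise law at each pixel is a common unknown function of the clean intensity? Our lower bound uses noise laws that vary more freely.
- Can all Lipschitz denoisers, with unrestricted receptive field, be evaluated consistently on band-limited images? Section 5 excludes only rates faster than a power of $1/\log n$.
- What are the optimal single-image rates for SSIM?

## A. Proofs

### A.1. Proof of Theorem 4.1

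Let $z:=y-x$ and $g:=y-2f(y)$. Since $n\,\mathrm{iMSE}_w=\langle a,g\rangle+\|f(y)\|^2$, we have

$$n(\mathrm{iMSE}_w-\mathrm{MSE})=\langle x,z\rangle+\langle w*x-x,g\rangle+\langle w*z,g\rangle. \tag{3}$$

Each $g_i$ depends only on the pixels in $i+W$. Given the scene,

$$\mathbb E\langle x,z\rangle^2\le\sigma^2n,\qquad\mathbb E\|g\|^2\le(\sqrt2+2)^2n\le3.5^2\,n. \tag{4}$$

The next lemma controls the last term in (3), with no dependence on the size of $W$.

**Lemma A.1 (Proof in Section A.6.1).** *If $w$ vanishes on $W$, then, given the scene, $\langle w*z,g\rangle$ has mean zero and*

$$\mathbb E\langle w*z,g\rangle^2\le4d\,\sigma^2\|\hat w\|_\infty^2\,\mathbb E\|g\|^2 .$$

Split a general filter as $w=w^{\rm in}+w^{\rm out}$, with $w^{\rm in}=w\mathbf 1_W$. Independence gives $\mathbb E\|w^{\rm in}*z\|^2\le n\sigma^2\|w^{\rm in}\|^2$. Apply Lemma A.1 to $w^{\rm out}$ and the Cauchy–Schwarz inequality to the other terms:

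$$\mathbb E|\mathrm{iMSE}_w-\mathrm{MSE}|\le\frac{\sigma}{\sqrt n}+3.5\bigg[\Big(\frac{\mathbb E\|w*x-x\|^2}{n}\Big)^{1/2}+\sigma\|w^{\rm in}\|+\frac{2\sqrt d\,\sigma}{\sqrt n}\|\hat w^{\rm out}\|_\infty\bigg]. \tag{5}$$

By Condition 3, $\mathbb E\|w*x-x\|^2/n\le\operatorname{av}s|1-\hat w|^2$. Also $\|\hat w^{\rm out}\|_\infty\le\|\hat w\|_\infty+\sqrt n\|w^{\rm in}\|$. With (1), the right side of (5) is at most $(4.5+7\sqrt d)B(w)\le12\sqrt d\,B(w)$. ∎

### A.2. Proof of Theorem 4.2

The upper bound is Theorem 4.1. For the lower bound, call $p=q+r\in\mathbb R^G$ a *certificate* if

$$\operatorname{av}\frac{|\hat p|^2}{s}\le1,\qquad\operatorname{supp}q\subseteq W,\qquad\|q\|\le\sigma,\qquad\operatorname{av}|\hat r|\le\frac\sigma{\sqrt n}. \tag{6}$$

Here $\hat p$ must vanish where $s$ does, and $0/0:=0$.

**Lemma A.2 (Proof in Section A.6.2).** *Every certificate satisfies $p_0\le\rho$. There is a certificate with $p_0=\rho$ in which $p$, $q$ and $r$ are even.*

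Fix this even certificate. Its Fourier transforms are real. Since $\|r\|^2=\operatorname{av}\hat r^2\le n(\operatorname{av}|\hat r|)^2\le\sigma^2$, we have $\|p\|\le2\sigma$.

Fix also a nonempty set $\Gamma\subseteq G$ and an amplitude $0<A\le1$, and put

$$b:=e^{-4}A|\Gamma|/n,\qquad\varepsilon:=b^2/648 .$$

We construct $f\in\mathcal F_W$ with $\mathcal E(f)\ge b^3\rho/1296$.

**Step 1: Two Gaussian models.** Let

$$t:=1+\frac{\hat p^2}{s}+\frac{\hat p^2}{\sigma^2}+\frac{\sqrt n\,|\hat r|}{\sigma},\qquad\text{so that}\quad\operatorname{av}t\le7 .$$

Let $\theta$ be a centered stationary Gaussian field with power spectrum $t$. Let $\xi$ be independent white Gaussian noise with standard deviation $\tau:=\sigma/2$. For a sign $\kappa=\pm1$, define

$$\hat x:=\kappa\varepsilon\,\frac{\hat p}{t}\,\hat\theta,\qquad v:=x+\xi,\qquad u:=\theta-\kappa\varepsilon\tau^{-2}\,q*\xi .$$

The power spectrum of $x$ is

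$$s_x=\varepsilon^2\hat p^2/t\le\min\{s,\ \varepsilon^2\sigma^2\}. \tag{7}$$

The spectra of $v$ and $u$ are $s_x+\tau^2$ and $t+\varepsilon^2\hat q^2/\tau^2$. None of these depends on $\kappa$, and $\operatorname{Var}u_i\le7+4\varepsilon^2\le8$. The cross-covariances are

$$\operatorname{Cov}(x_i,u_j)=\kappa\varepsilon p_{i-j},\qquad\operatorname{Cov}(v_i,u_j)=\kappa\varepsilon(p-q)_{i-j}=\kappa\varepsilon r_{i-j}. \tag{8}$$

In the real Fourier basis, $(v,u)$ splits into $n$ independent Gaussian pairs. Their correlations are $\kappa\gamma_\omega$, where

$$\sum_\omega\gamma_\omega^2\le\sum_\omega\frac{\varepsilon^2\hat r^2}{\tau^2t}\le\frac{4\varepsilon^2}{\sigma\sqrt n}\sum_\omega|\hat r|\le4\varepsilon^2 .$$

Compare either law of $(v,u)$ with the product of its two marginals, which is the same for both signs. The Kullback–Leibler divergence is $-\frac12\sum_\omega\log(1-\gamma_\omega^2)\le4\varepsilon^2$. By Pinsker's inequality and the triangle inequality, the two laws of $(v,u)$ are within $3\varepsilon$ in total variation.

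**Step 2: Hiding $u$ in independent pixels.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For each $i\in\Gamma$, independently of everything else, draw masks $(m_{ij})_{j\in i+W}$ uniformly from the vectors with entries in $\mathbb T$ and sum zero. Define the shares

$$\ell_{ij}:=m_{ij}+\theta_i\mathbf 1_{\{j=i\}}-\kappa\varepsilon\tau^{-2}q_{i-j}\,\xi_j\pmod{2\pi}.$$

Since $q$ is supported on $W=-W$, we have $\sum_{j\in i+W}\ell_{ij}=u_i$ modulo $2\pi$.

Pixel $j$ holds the shares $\ell_{ij}$ with $i\in\Gamma\cap(j+W)$. Encode them as one number $\phi_j\in[0,\sigma)$ through a fixed Borel isomorphism, and put $\phi_j=0$ if there are none. Obtain $y_j$ by rounding $v_j$ to one of the two adjacent points of $\phi_j+\sigma\mathbb Z$, at random and with conditional mean $v_j$. The roundings use independent randomness. This construction has three properties.

*(i) Conditions 1 and 2 hold.* Given $\theta$ and the masks, $x$ is fixed, and $y_j$ depends only on $\xi_j$ and on its own rounding. The pixels are thus independent, with means $x_j$ and variances at most $\tau^2+\sigma^2/4\le\sigma^2$. These conditional laws, together with $x$, form the scene.

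*(ii) A local denoiser can read $u$.* The residue of $y_j$ modulo $\sigma$ determines the shares held by pixel $j$. Define

$$f(y)_i:=A\sin\Big(\sum_{j\in i+W}\ell_{ij}\Big)\quad(i\in\Gamma),\qquad f(y)_i:=0\quad(i\notin\Gamma).$$

Then $f\in\mathcal F_W$, it does not depend on $\kappa$, and $f(y)_i=A\sin u_i$ on $\Gamma$.

*(iii) The data reveal no more than $(v,u)$.* Given $(\theta,\xi)$, the vectors $(\ell_{ij})_j$ are independent, and each is uniform on the set of vectors with sum $u_i$. So $y$ is generated from $(v,u)$ by a Markov kernel that does not depend on $\kappa$. The two laws of $y$ are therefore within $3\varepsilon$ in total variation.

**Step 3: The MSEs differ.** Let

$$\Delta:=\mathrm{MSE}-\frac{\|f(y)\|^2}{n}-\operatorname{av}s_x=\Big(\frac{\|x\|^2}{n}-\operatorname{av}s_x\Big)-\frac2n\langle x,f(y)\rangle .$$

Gaussian integration by parts and (8) give $\mathbb E_\kappa[x_i\sin u_i]=\kappa\varepsilon\rho\,e^{-\operatorname{Var}(u_i)/2}$. Hence

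$$\mathbb E_-\Delta-\mathbb E_+\Delta\ge4b\varepsilon\rho. \tag{9}$$

We also need a second moment. By (1) and (7),

$$\operatorname{Var}\big(\|x\|^2/n\big)=\frac2n\operatorname{av}s_x^2\le2\varepsilon^2\rho^2 .$$

Integrating by parts twice, and using that all derivatives of the sine are bounded by one, gives

$$\mathbb E[x_ix_j\sin u_i\sin u_j]\le\operatorname{Cov}(x_i,x_j)\,\mathbb E[\sin u_i\sin u_j]+\varepsilon^2\big(\rho+|p_{i-j}|\big)^2 .$$

Sum over $i,j\in\Gamma$. By (7), the covariance matrix of $x$ has norm at most $\varepsilon^2\sigma^2$, so

$$\mathbb E\langle x,f(y)\rangle^2\le\varepsilon^2\big(n\sigma^2+2n^2\rho^2+2n\|p\|^2\big)\le11\,\varepsilon^2\rho^2n^2 .$$

Since $\sqrt2+2\sqrt{11}<9$, we conclude that $\mathbb E_\kappa\Delta^2\le81\varepsilon^2\rho^2$.

**Step 4: No estimator can follow the difference.** Let $[\cdot]$ denote clipping to $[-L,L]$, with $L:=81\varepsilon\rho/b$. Then $\mathbb E_\kappa|\Delta-[\Delta]|\le\mathbb E_\kappa\Delta^2/L\le b\varepsilon\rho$. By (9),

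$$\mathbb E_-[\Delta]-\mathbb E_+[\Delta]\ge2b\varepsilon\rho .$$

Given an estimator $\Psi$, let $D:=[\Psi(y)-\|f(y)\|^2/n-\operatorname{av}s_x]$. Then $|D-[\Delta]|\le|\Psi(y)-\mathrm{MSE}|$. Since $D$ is a function of $y$, property (iii) gives $|\mathbb E_+D-\mathbb E_-D|\le6L\varepsilon$. Therefore

$$\sum_{\kappa=\pm1}\mathbb E_\kappa|D-[\Delta]|\ge2b\varepsilon\rho-6L\varepsilon. \tag{10}$$

It remains to enforce $\|x\|^2\le n$. By (7) and Markov's inequality, this fails with probability at most $\varepsilon^2$. When it fails, replace the scene by the one with $x=y=0$. This does not increase the spectrum, so both models now satisfy Conditions 1–3. The left side of (10) falls by at most $4L\varepsilon^2\le2L\varepsilon$, and it remains at least

$$2b\varepsilon\rho-8L\varepsilon=b\varepsilon\rho .$$

One of the two models therefore gives $\mathbb E|\Psi(y)-\mathrm{MSE}|\ge b\varepsilon\rho/2=b^3\rho/1296$.

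**Step 5: Choice of $\Gamma$ and $A$.** Taking $\Gamma=G$ and $A=1$ proves $\mathcal E\ge c\rho$.

For the last claim, choose $\Gamma$ so that the boxes $i+W$ are disjoint and $|\Gamma|\ge n/(2^d|W|)$. Each pixel then holds at most one share $\ell\in[0,2\pi)$, which we encode as $\sigma\ell/2\pi$. The denoiser becomes

$$f(y)_i=A\sin\Big(\frac{2\pi}{\sigma}\sum_{j\in i+W}y_j\Big),\qquad i\in\Gamma .$$

Take $A=\sigma/(2\pi\sqrt{|W|})$. The gradients of the outputs have disjoint supports and norm at most one, so $f$ is 1-Lipschitz. Finally, $b$ is at least $\sigma|W|^{-3/2}$ times a constant depending only on $d$. ∎

### A.3. Proof of Theorem 5.1

The filter (2) vanishes on $W$, and $\hat w=1$ outside $\Xi$. Thus $w*x=x$, and the middle term in (3) is zero. Unbiasedness and the mean-square bound follow from (4) and Lemma A.1.

Let $O$ be a ball inside the fixed open set. For $h$ supported on $W$,

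$$h^\top\Pi_{WW}h\ge\operatorname{av}\mathbf 1_O|\hat h|^2\longrightarrow\int_O|\hat h|^2\,d\omega .$$

The limit is a positive definite form on $\mathbb R^W$, because a nonzero trigonometric polynomial cannot vanish on a ball. So $\Pi_{WW}^{-1}$ exists and has bounded norm for large $N$. It remains to note that $\|\hat w\|_\infty\le1+\sqrt{|W|}\,\|\Pi_{WW}^{-1}\|$. ∎

### A.4. Proof of Theorem 5.2

By Theorem 4.2 it suffices to bound $\rho$. Constants may change from line to line.

Let $T_R$ be the Chebyshev polynomial. We use two classical inequalities for a polynomial $Q$ of degree at most $R$ with $|Q|\le M$ on $[-1,1]$ (Borwein & Erdélyi, 1995). Chebyshev's inequality gives $|Q(\zeta)|\le MT_R(\zeta)$ for $\zeta\ge1$, and Markov's gives $|Q'|\le MR^2$ on $[-1,1]$. For $\zeta\ge1$, the ratio $T_R(\zeta)/(\zeta+\sqrt{\zeta^2-1})^R$ lies in $[1/2,1]$.

**Upper bound.** We work along the first axis. Let $q$ be an even sequence supported on $\{-R,\dots,R\}$. Then $\hat q(\omega)=Q(\cos\omega)$ with $\deg Q\le R$. Let $M$ be the maximum of $|Q|$ on $[-1,\cos\beta\pi]$.

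The increasing affine map from this interval onto $[-1,1]$ sends $1$ to $\zeta=(3-\cos\beta\pi)/(1+\cos\beta\pi)$, and $\zeta+\sqrt{\zeta^2-1}=\Lambda$. Hence $|q_0|\le\max|\hat q|\le M\Lambda^R$. By Markov's inequality, $|\hat q|\ge M/2$ on an arc in $[\beta\pi,\pi]$ of length $c(R+1)^{-2}$. If $N\ge C(R+1)^2$, counting the grid points in this arc gives

$$|q_0|\le\frac KN\sum_{|\omega|>\beta\pi}|\hat q(\omega)|,\qquad K:=C(R+1)^2\Lambda^R .$$

By the Hahn–Banach theorem, there is a real even $h$ with $\langle q,h\rangle=q_0$ for all such $q$, where $\hat h$ is supported on $|\omega|>\beta\pi$ and $|\hat h|\le K$. Thus $h=\delta$ on $\{-R,\dots,R\}$. The filter $w=\delta-h$, applied along the first axis, vanishes on $W$ and has $\hat w=1$ on the band. This gives $\rho\le\sigma(1+K)/\sqrt n$.

If $N<C(R+1)^2$, then $\sqrt n\le C\Lambda^R$, and the bound $\rho\le2\sigma$ suffices.

**Lower bound.** Choose $0<\beta'<\beta$ with $\Lambda(\beta')>\lambda$. Consider the shifted Dolph–Chebyshev window

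$$P(\omega):=1+T_{2R}\Big(\frac{\cos(\omega/2)}{\cos(\pi\beta'/2)}\Big).$$

This is a nonnegative trigonometric polynomial of degree $R$. It is at most $2$ for $\beta'\pi\le|\omega|\le\pi$, and $P(0)\ge\Lambda(\beta')^R/2$. Its Fourier coefficients satisfy $|P_j|\le P_0$, so $P_0\ge P(0)/(2R+1)\ge c\lambda^R$.

With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, put

$$k_j:=\frac{P_j}{P_0}\operatorname{sinc}\big((\beta-\beta')\pi j\big).$$

Then $k_0=1$ and $\|k\|\le C$. The function $\hat k$ is the moving average of $P/P_0$ over intervals of half-length $(\beta-\beta')\pi$. Hence $\hat k\ge0$ everywhere, and $\hat k\le C\lambda^{-R}$ for $\beta\pi\le|\omega|\le\pi$.

Let $q:=\alpha k^{\otimes d}$, with $\alpha:=c\,\sigma\min\{1,\lambda^R/\sqrt n\}$. Let $p$ be the projection of $q$ onto the band, and let $r:=p-q$. Each factor $\hat k$ has grid average one, so $\operatorname{av}|\hat r|\le C\alpha\lambda^{-R}$. Also $\|q\|\le C\alpha$ and $\operatorname{av}\hat p^2/s\le\|q\|^2/n$. Thus (6) holds if the constant in $\alpha$ is small enough, and Lemma A.2 gives

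$$\rho\ge p_0\ge\alpha(1-C\lambda^{-R}).$$

This proves the claim when $R$ exceeds a constant. For smaller $R$ it follows from (1). ∎

### A.5. Proof of Theorem 6.1

**Part (a).** We use the following interpolation property.

**Lemma A.3 (Proof in Section A.6.3).** *Let $S$ be rigid. For every finite $V\subset\mathbb Z^d$ and every $\eta>0$, there is a finitely supported filter $w$ that vanishes on $V$ and satisfies $\mathbb E\|w*x-x\|^2/n\le\eta^2$ for all large $N$, uniformly under Condition 3.*

Taking $V=W$ and using (5) gives $\limsup\mathcal E\le3.5\eta$ for every $\eta$. So $\mathcal E\to0$.

For a local metric, the Weierstrass theorem reduces the problem to the case in which $\Phi$ is a monomial. The target is then

$$M=\frac1n\sum_ig_i\prod_{m=1}^kx_{i+j_m},$$

where $|g_i|\le1$ and $g_i$ is a known function of the noisy pixels in $i+V_0$, with $V_0:=U+W$.

Use Lemma A.3 to choose filters $w^1,\dots,w^k$ in succession, subject to two requirements:

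- The value $(w^m*y)_{i+j_m}$ uses only pixels in a finite set $i+V_m$, where $V_m$ is at distance greater than $r_0$ from $V_0,\dots,V_{m-1}$.
- The root-mean-square interpolation error of $w^m$ is at most $\eta/\prod_{l<m}(1+\|w^l\|_1)$.

Define the estimator

$$\Psi:=\frac1n\sum_ig_i\prod_{m=1}^k(w^m*y)_{i+j_m}.$$

Condition on the scene, and take $N$ large. The $k+1$ factors in each summand are independent. So the summand has bounded second moment, and its mean is $(\mathbb Eg_i)\prod_m(w^m*x)_{i+j_m}$. Summands whose indices are more than a fixed distance apart are independent. Hence $\Psi$ is within $O(n^{-1/2})$ of its conditional mean in $L^2$, and the same holds for $M$.

To compare the two conditional means, replace $x_{i+j_m}$ by $(w^m*x)_{i+j_m}$ for $m=1,\dots,k$ in turn. At step $m$, the earlier factors are bounded by $\|w^l\|_1$ and the later ones by one. Each step therefore changes the average by at most $\eta$ in expected absolute value. It follows that $\limsup\mathbb E|\Psi-M|\le k\eta$, uniformly over models and denoisers. A diagonal choice of $\eta$ and of the approximating polynomial, as $N\to\infty$, completes the proof.

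**Part (b).** Let $q\ne0$ be finitely supported with $\int|\hat q|^2/S<\infty$. After a translation and a change of sign, we may assume $q_0>0$. Choose $W$ to contain its support, and set $q^N_j:=q_j\prod_k\operatorname{sinc}(\pi j_k/N)$.

Then $\hat q^N(\omega)$ is the average of $\hat q$ over the cell centered at $\omega$. Apply the Cauchy–Schwarz inequality on each cell where $s(\omega)<n$, and Parseval's identity to the remaining cells:

$$\operatorname{av}\frac{|\hat q^N|^2}{s}\le\int\frac{|\hat q|^2}{S}\,d\omega+\frac{\|q\|^2}{n}.$$

So a positive multiple of $q^N$, with a factor independent of $N$, is a certificate with $r=0$. Since $q^N_0=q_0$, Lemma A.2 gives $\liminf\rho>0$. The last claim of Theorem 4.2 now applies. ∎

### A.6. Proof of Auxiliary Results

#### A.6.1. Proof of Lemma A.1

Condition on the scene. Write $\langle w*z,g\rangle=\sum_jz_jH_j$, where $H_j:=\sum_iw_{i-j}g_i$. Then $\|H\|\le\|\hat w\|_\infty\|g\|$. Since $w$ vanishes on $W$, the variable $H_j$ does not depend on $y_j$, so the sum has mean zero.

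We use the Hoeffding decomposition (Efron & Stein, 1981). A square-integrable function $F$ of independent variables is a unique sum $\sum_{V\subseteq G}F^V$, where $F^V$ depends only on $y_V$ and integrates to zero in each of these variables. Components indexed by different sets are orthogonal. If $F$ depends only on a subset of the variables, then $F^V=0$ unless $V$ lies in that subset.

Call $j\in U$ *exposed* in the set $U\subseteq G$ if some box $i+W$ contains $U\setminus\{j\}$ but not $j$. If $H_j^V\ne0$, then $j\notin V$ and $j$ is exposed in $V\cup\{j\}$. In that case $z_jH_j^V$ is a component indexed by $V\cup\{j\}$.

We claim that any $U$ has at most $4d$ exposed points. For each exposed $j$, there is an axis $k$ on which the arc $J_j:=\mathbb Z_N\setminus(i_k+I_k)$ contains $j_k$. This arc has at least $N/2$ points, and it contains the $k$th coordinate of no other element of $U$.

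Fix $k$ and a point of $\mathbb Z_N$. If the point lies in $J_j$, then $j$ is the unique element of $U$ whose $k$th coordinate is met first when moving from the point in one of the two directions. So the point lies in at most two of the arcs. There are therefore at most four arcs per axis, which proves the claim.

By orthogonality, the Cauchy–Schwarz inequality and independence,

$$\mathbb E\Big(\sum_jz_jH_j\Big)^2=\sum_U\mathbb E\Big(\sum_{j\text{ exposed in }U}z_jH_j^{U\setminus\{j\}}\Big)^2\le4d\,\sigma^2\sum_j\sum_V\mathbb E(H_j^V)^2=4d\,\sigma^2\,\mathbb E\|H\|^2 .\qquad∎$$

#### A.6.2. Proof of Lemma A.2

For any certificate and any filter,

$$p_0=\langle p,\delta-w\rangle+\langle q,w\rangle+\langle r,w\rangle\le B(w).$$

For the converse, consider the seminorms

$$\nu_1(h):=(\operatorname{av}s|\hat h|^2)^{1/2},\qquad\nu_2(h):=\sigma\|h\mathbf 1_W\|,\qquad\nu_3(h):=\sigma\|\hat h\|_\infty/\sqrt n .$$

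The function $\nu(h):=\inf_w\{\nu_1(h-w)+\nu_2(w)+\nu_3(w)\}$ is a seminorm with $\nu(\delta)=\rho$. By the Hahn–Banach theorem, there is $p$ with $p_0=\rho$ and

$$\langle p,\cdot\rangle\le\nu\le\min\{\nu_1,\ \nu_2+\nu_3\}.$$

Domination by $\nu_1$ is the first condition in (6). The seminorms $\nu_2$ and $\nu_3$ are the support functions of the compact convex sets of vectors $q$ and $r$ allowed in (6). Their sum is the support function of the sum of these sets, so $p=q+r$ with $q$ and $r$ as required. All the constraints are convex and invariant under reflection. We may therefore replace $p$, $q$ and $r$ by their even parts. ∎

#### A.6.3. Proof of Lemma A.3

Let $K:=\{S\ge1\}\cup\{0\}$. For finitely supported $h$, define

$$\nu(h):=\max_K|\hat h|+\Big(\int_{K^c}S|\hat h|^2\,d\omega\Big)^{1/2}.$$

For fixed $h$, Condition 3 implies $\mathbb E\|h*x\|^2/n\le\nu(h)^2+o(1)$ uniformly. Indeed, the frequencies whose cells meet $K$ contribute at most $\max_K|\hat h|^2+o(1)$, because $\|x\|^2\le n$. The others contribute at most $\int_{K^c}S|\hat h|^2\,d\omega+o(1)$. It therefore suffices to show that $\inf\nu(\delta-w)=0$ over finitely supported $w$ that vanish on $V$.

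Suppose not. By the Hahn–Banach theorem, there is a linear functional bounded by $C\nu$ that equals one at $\delta$ and vanishes on all such $w$. It has the form $\langle q,\cdot\rangle$, with $q\ne0$ supported on $V$. By Parseval's identity and uniform approximation,

$$\int\psi\,\overline{\hat q}\,d\omega\le C\max_K|\psi|+C\Big(\int_{K^c}S|\psi|^2\,d\omega\Big)^{1/2}$$

for every continuous $\psi$ with $\psi(-\omega)=\overline{\psi(\omega)}$.

Take $\psi=\chi\hat q/(S+\epsilon)$, where $\epsilon>0$ and $\chi$ is a continuous even function with values in $[0,1]$ that vanishes on $K$. The integral $I:=\int\chi|\hat q|^2/(S+\epsilon)\,d\omega$ then satisfies $I\le C\sqrt I$, so $I\le C^2$. Letting $\epsilon\downarrow0$ and $\chi\uparrow\mathbf 1_{K^c}$ gives $\int_{K^c}|\hat q|^2/S\,d\omega\le C^2$. The integral over $K$ is also finite, since $S\ge1$ almost everywhere on $K$. This contradicts rigidity. ∎
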